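\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eop}{\hfill\rule{2.3mm}{2.3mm}\medskip}

\begin{document}

\begin{center}
{\LARGE An Elementary Existence Proof for Continuous Behavioural Function Equilibria in Bayesian Games}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Guo, Xu and Zhang \cite{GXZ17} proved that a Bayesian game with non-finite type and action spaces has an equilibrium with equi-continuous behavioural functions, provided that the expected utilities satisfy a growth condition in the action and a Lipschitz condition in the type. Their proof uses two stability results from parametric programming and a covering argument to verify the hypotheses of Schauder's theorem. In this paper, we give a half-page proof which quotes only the theorems of Brouwer and Arzel\`a--Ascoli. We round the types to finitely many values, solve the resulting finite dimensional problem, and control the rounding error by adding two growth inequalities. The argument also gives the best constant in the H\"older estimate for equilibria and an approximation scheme with an explicit error bound. As a separate application, we show that the growth condition can be dropped when the players' beliefs have densities.

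\medskip
\noindent\textbf{Key words.} Bayesian game, behavioural function equilibrium, equi-continuity, Brouwer's fixed point theorem

\section{Introduction}

In a Bayesian game \cite{Har67}, each player observes its own type and holds a belief about the types of its rivals. A strategy, or behavioural function, assigns an action to every type. With a continuum of types, an equilibrium is therefore a solution to infinitely many coupled maximization problems.

Meirowitz \cite{Mei03} obtained continuous equilibria from Schauder's fixed point theorem by assuming that the best responses are equi-continuous. Guo, Xu and Zhang \cite[Theorem 3.2]{GXZ17} replaced this assumption by a growth condition and a Lipschitz condition on the expected utilities. Theirs is the theorem considered here. They derive equi-continuity from a quantitative stability lemma, obtain continuity of the best response at each type from a second stability theorem, upgrade it to continuity in the infinity norm by a covering argument, and conclude with the theorems of Arzel\`a--Ascoli and Schauder.

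Tao and Xu extended the approach to games with coupled constraints \cite{TX24} and with risk-averse players \cite{TX26}, again through Schauder's theorem. Su and Xu \cite{SX25} used Banach's theorem instead. They require differentiable, strongly concave utilities and a contraction condition, so their argument does not cover the theorem of \cite{GXZ17}.

Another line of work obtains equilibria as limits of finite problems, an idea which also underlies Schauder's theorem itself. Athey \cite{At01} discretized the actions and used monotonicity to pass to the limit. Huang and Zhu \cite{HZ21} discretized the types in games with finitely many actions and obtained randomized equilibria. Zhang, Chen and Qin \cite{ZCQ23} discretized the types to compute approximate equilibria of aggregative games. We borrow discretization from this line of work, and we keep from \cite{GXZ17} the insight that growth forces equi-continuity. Our contributions are the following.

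\begin{itemize}
\item We prove \cite[Theorem 3.2]{GXZ17} at full strength (Theorem \ref{t:main}). The proof needs no fixed point theorem in infinite dimensions, no continuity of the best response operator in the infinity norm, and no result quoted from parametric programming. A single inequality takes the place of the quantitative stability lemma.

\item We show that the step functions constructed in the proof are approximate equilibria at every type and approach the set of equilibria uniformly (Proposition \ref{p:approx}).

\item We show that the growth condition is unnecessary when the beliefs have densities (Proposition \ref{p:density}). This result uses heavier tools and plays no part in the proof of Theorem \ref{t:main}.
\end{itemize}

Section 2 sets up the model, and Section 3 contains the whole existence proof. Sections 4 and 5 treat the approximation scheme and the games with densities.

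\section{The model}

We use the notation of \cite{GXZ17}. Each player $i\in N:=\{1,\ldots,n\}$ has a non-empty type set $\Theta_i\subset\R^{d_i}$, a non-empty action set $\A_i\subset\R^{z_i}$ and a utility function $u_i:\A\times\Theta\to\R$, where $\A:=\prod_i\A_i$ and $\Theta:=\prod_i\Theta_i$. The index $-i$ refers to the rivals of player $i$. At type $\theta_i$, the player's belief is a Borel probability measure $\eta_i(\cdot|\theta_i)$ on $\Theta_{-i}$.

Let $\F$ be the set of profiles $f=(f_1,\ldots,f_n)$ of Borel functions $f_i:\Theta_i\to\A_i$, and let $\mathcal{C}\subset\F$ consist of the continuous profiles. We put $\|f\|_\infty:=\max_i\sup_{t\in\Theta_i}\|f_i(t)\|$, where $\|\cdot\|$ is the Euclidean norm. The expected utility of action $a_i$ at type $\theta_i$ is
\[
\rho_i(a_i,f_{-i},\theta_i):=\int_{\Theta_{-i}}u_i(a_i,f_{-i}(\theta_{-i}),\theta_i,\theta_{-i})\,d\eta_i(\theta_{-i}|\theta_i).
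\]

\begin{defi}[Behavioural function equilibrium]\rm
A profile $f\in\F$ is an \emph{equilibrium} if
\[
\mbox{(NE)}\qquad f_i(\theta_i)\in\arg\max_{a_i\in\A_i}\rho_i(a_i,f_{-i},\theta_i),\quad\forall\theta_i\in\Theta_i,\ i\in N.
\]
\end{defi}

Note that optimality is demanded at every type, with no exceptional null set. In \cite{GXZ17} the beliefs are the conditional distributions of a common prior. We will not need this.

\section{Existence of continuous equilibria}

We begin with the two classical results to be used.

\begin{thm}[Brouwer]
A continuous mapping of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.
\end{thm}

\begin{thm}[Arzel\`a--Ascoli]
A uniformly bounded, equi-continuous sequence of functions from a compact metric space to a Euclidean space has a uniformly convergent subsequence.
\end{thm}

The following hypotheses are those of \cite[Assumption 3.1]{GXZ17}, with the same labels.

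\begin{assu}\label{a:main}
There are positive constants $\alpha,\nu,\tau_1,\ldots,\tau_n$ such that, for all $i\in N$, $f\in\F$, $s,t\in\Theta_i$ and $a_i\in\A_i$:
\begin{itemize}
\item[(a)] $u_i$ is continuous, and $\rho_i(\cdot,f_{-i},t)$ is strictly quasi-concave;
\item[(b)] $\eta_i(S|\cdot)$ is continuous for a.e.\ measurable $S\subset\Theta_{-i}$;
\item[(c)] with $v_i(f_{-i},t)$ the maximum of $\rho_i(\cdot,f_{-i},t)$ and $A_i^*(f_{-i},t)$ its set of maximizers,
\[
v_i(f_{-i},t)-\rho_i(a_i,f_{-i},t)\ge\alpha\,d(a_i,A_i^*(f_{-i},t))^\nu;
\]
\item[(d)] $|\rho_i(a_i,f_{-i},s)-\rho_i(a_i,f_{-i},t)|\le\tau_i\|s-t\|$;
\item[(e)] $\A_i$ and $\Theta_i$ are compact convex sets.
\end{itemize}
\end{assu}

Condition (b) is listed only for comparison and is never used. By (a) and (e), the function $\rho_i(\cdot,f_{-i},t)$ is continuous and has exactly one maximizer, which we denote by $\Psi_i(f)(t)$. Thus (NE) reads $f=\Psi(f)$, where $\Psi:=(\Psi_1,\ldots,\Psi_n)$.

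\begin{thm}[Existence of equi-continuous equilibria]\label{t:main}
Under Assumption \ref{a:main}, (NE) has an equilibrium. Moreover, the equilibria are equi-continuous: every equilibrium $f$ satisfies
\begin{equation}\label{eq:holder}
\|f_i(s)-f_i(t)\|\le\Big(\frac{\tau_i}{\alpha}\|s-t\|\Big)^{1/\nu},\quad\forall s,t\in\Theta_i,\ i\in N.
\end{equation}
\end{thm}

\noindent\textbf{Proof.}
\emph{Step 1. The best responses are equi-continuous.}
Let $f\in\F$, $a:=\Psi_i(f)(s)$ and $a':=\Psi_i(f)(t)$. Add condition (c) at $s$ to condition (c) at $t$, and then apply (d) to $a$ and to $a'$:
\begin{equation}\label{eq:add}
\begin{split}
2\alpha\|a-a'\|^\nu
&\le\rho_i(a,f_{-i},s)-\rho_i(a',f_{-i},s)+\rho_i(a',f_{-i},t)-\rho_i(a,f_{-i},t)\\
&\le2\tau_i\|s-t\|.
\end{split}
\end{equation}
Hence every profile in $\Psi(\F)$, and in particular every equilibrium, satisfies (\ref{eq:holder}).

\smallskip
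\emph{Step 2. If $g^k\to g$ uniformly, then $\Psi(g^k)\to\Psi(g)$ pointwise.}
Since $u_i$ is uniformly continuous, $\rho_i(\cdot,g^k_{-i},t)\to\rho_i(\cdot,g_{-i},t)$ uniformly on $\A_i$. Every cluster point of the maximizers $\Psi_i(g^k)(t)$ therefore maximizes $\rho_i(\cdot,g_{-i},t)$, and so equals $\Psi_i(g)(t)$. The claim follows because $\A_i$ is compact.

\smallskip
\emph{Step 3. Rounding the types.}
For $k\ge1$, partition each $\Theta_i$ into finitely many non-empty Borel cells of diameter at most $1/k$. Mark one point in each cell, and let $q_i^k(t)$ be the marked point in the cell of $t$. The profiles which are constant on the cells form a finite product of copies of the sets $\A_i$. The mapping $g\mapsto(\Psi_i(g)\circ q_i^k)_{i\in N}$ sends this product into itself. It is continuous by Step 2, since it evaluates $\Psi(g)$ at finitely many types. Brouwer's theorem gives a profile $g^k$ with
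\begin{equation}\label{eq:round}
g_i^k(t)=\Psi_i(g^k)\big(q_i^k(t)\big),\quad\forall t\in\Theta_i,\ i\in N.
\end{equation}
As $\|q_i^k(t)-t\|\le1/k$, equi-continuity of $\Psi(\F)$ gives $\|g^k-\Psi(g^k)\|_\infty\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of $\Psi(g^k)$ converges uniformly to some $f\in\mathcal{C}$. Along this subsequence $g^k\to f$ uniformly as well, so $\Psi(g^k)\to\Psi(f)$ pointwise by Step 2. Hence $f=\Psi(f)$.
\eop

We make three comments on the proof.

\begin{itemize}
\item[1.] Strict quasi-concavity serves only to make the maximizer unique. The type sets may be any compact metric spaces, and $\alpha$ and $\nu$ may depend on the player. Conditions (c) and (d) enter only through Step 1.

\item[2.] As in \cite{GXZ17}, the hypotheses are imposed for all $f\in\F$. If they are known only for $f\in\mathcal{C}$, a continuous equilibrium is obtained by interpolating instead of rounding. Given actions $x_s$ at the marked points $s$, use the function $t\mapsto\sum_s\lambda_s(t)x_s$, with weights $\lambda_s(t)$ proportional to $\max\{0,2/k-\|t-s\|\}$ and summing to one. At a fixed point, $g_i^k(t)$ is an average of values of $\Psi_i(g^k)$ at points within $2/k$ of $t$. So again $\|g^k-\Psi(g^k)\|_\infty\to0$, and the rest is unchanged.

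\item[3.] A reader who prefers to quote Schauder's theorem needs only the computation (\ref{eq:add}). With $a':=\Psi_i(g)(t)$ for a second profile $g$, it gives
\[
\alpha\|\Psi_i(f)(s)-\Psi_i(g)(t)\|^\nu\le\tau_i\|s-t\|+\omega_i(\|f-g\|_\infty),
\]
where $\omega_i$ is a modulus of continuity of $u_i$ in the actions. Taking $f=g$ shows that $\Psi(\mathcal{C})$ is relatively compact in the closed convex set $\mathcal{C}$, and taking $s=t$ shows that $\Psi$ is continuous. These are the hypotheses of Schauder's theorem.
\end{itemize}

The estimate in \cite{GXZ17} has $3\max_j\tau_j$ where (\ref{eq:holder}) has $\tau_i$. The first example below shows that no further constant factor can be gained. The second shows that Theorem \ref{t:main} implies Brouwer's theorem, so that any proof must contain an argument of that strength.

\begin{ex}[Equality in the H\"older estimate]\rm
Let $\A_i=\Theta_i=[-1,1]$ and $u_i=2a_i\theta_i-a_i^2$, with independent types. Assumption \ref{a:main} holds with $\alpha=1$ and $\nu=\tau_i=2$. The equilibrium is $f_i(t)=t$, and (\ref{eq:holder}) is an equality at $s=-1$, $t=1$.
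\end{ex}

\begin{ex}[Brouwer's theorem as a special case]\rm
Let $K\subset\R^z$ be non-empty, compact and convex, and let $h:K\to K$ be continuous. Take two players with one type each, $\A_1=\A_2=K$, $u_1=-\|a_1-a_2\|^2$ and $u_2=-\|a_2-h(a_1)\|^2$. Assumption \ref{a:main} holds with $\alpha=1$ and $\nu=2$, and an equilibrium satisfies $a_1=a_2=h(a_1)$.
\end{ex}

\section{An approximation scheme for (NE)}

System (\ref{eq:round}) has one unknown action per cell, so it can serve as a finite dimensional approximation of (NE). For polynomial approximations, \cite[Theorem 4.1]{GXZ17} shows that every cluster point is an equilibrium. For the present scheme we also know that cluster points exist, and we can bound the gain from a deviation.

\begin{prop}[Approximation by step functions]\label{p:approx}
Let Assumption \ref{a:main} hold and let $g^k$ solve (\ref{eq:round}) for each $k$. Then
\begin{itemize}
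\item[(i)] $\rho_i(g_i^k(t),g_{-i}^k,t)\ge\rho_i(a_i,g_{-i}^k,t)-2\tau_i/k$ for all $i\in N$, $t\in\Theta_i$ and $a_i\in\A_i$;
\item[(ii)] the distance in the infinity norm from $g^k$ to the set of equilibria tends to zero.
\end{itemize}
\end{prop}

\noindent\textbf{Proof.}
Part (i). By (\ref{eq:round}), $\rho_i(g_i^k(t),g_{-i}^k,s)\ge\rho_i(a_i,g_{-i}^k,s)$ for $s=q_i^k(t)$. By (d), replacing $s$ with $t$ changes each side by at most $\tau_i/k$.

Part (ii). By Step 3, every subsequence of $\{g^k\}$ has a further subsequence which converges uniformly to an equilibrium.
\eop

\section{Application to games whose beliefs have densities}

Steps 2 and 3 remain valid whenever (a) and (e) hold and $\Psi(\F)$ is equi-continuous. We now show that, for beliefs with densities, equi-continuity holds without the growth condition. Here it matters that (a) is imposed for all Borel profiles.

We need two known facts. Let $J\subset N$, let $\mu_j$ be an atomless Borel probability measure on $\Theta_j$ for $j\in J$, and put $\mu:=\bigotimes_{j\in J}\mu_j$. By an \emph{integrand} we mean an $\R^2$-valued function $c(\theta_J,a_J)$ which is Borel in $\theta_J$, continuous in $a_J$, and bounded in norm by a $\mu$-integrable function of $\theta_J$. For transition probabilities $\sigma_j$ from $\Theta_j$ to the compact sets $\A_j$, let
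\[
I_c(\sigma):=\int\!\!\int c(\theta_J,a_J)\prod_{j\in J}\sigma_j(da_j|\theta_j)\,d\mu(\theta_J).
\]
Borel functions are regarded as transition probabilities with Dirac values.

\begin{itemize}
\item[(F1)] Every sequence $\sigma^k=(\sigma_j^k)_{j\in J}$ has a subsequence and a limit $\sigma=(\sigma_j)_{j\in J}$ such that, along the subsequence, $I_c(\sigma^k)\to I_c(\sigma)$ for all integrands $c$. See Balder \cite[Section 2]{Bal88}.
\item[(F2)] If $J=\{j\}$, then for every $\sigma_j$ and every integrand $c$ there is a Borel function $h_j:\Theta_j\to\A_j$ with $I_c(h_j)=I_c(\sigma_j)$. This is a form of the Dvoretzky--Wald--Wolfowitz theorem, see \cite{FP06}.
\end{itemize}

Fact (F2) extends to any $J$. One replaces the $\sigma_j$ one at a time, each time integrating out the other players, which leaves an integrand by Fubini's theorem and dominated convergence.

\begin{prop}[Existence without the growth condition]\label{p:density}
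Let Assumption \ref{a:main} (a), (d) and (e) hold. Suppose that each belief $\eta_i(\cdot|t)$ has a density with respect to a product of atomless probability measures on the sets $\Theta_j$, $j\ne i$, as is the case when it has a Lebesgue density. Then (NE) has an equilibrium, and the equilibria are equi-continuous.
\end{prop}

\noindent\textbf{Proof.}
It suffices to show that $\Psi(\F)$ is equi-continuous. If it is not, then by compactness there are a player $i$, profiles $g^k\in\F$ and types $s_k,s_k'$ with a common limit $t$ such that
\[
a^k:=\Psi_i(g^k)(s_k)\to a,\qquad\Psi_i(g^k)(s_k')\to a'\ne a.
\]
Put $m:=(a+a')/2$ and
\[
\Delta(f_{-i}):=\big(\rho_i(a,f_{-i},t)-\rho_i(m,f_{-i},t),\ \rho_i(a',f_{-i},t)-\rho_i(m,f_{-i},t)\big).
\]
Since $a^k$ is optimal at $s_k$, condition (d) gives
\[
\rho_i(a^k,g_{-i}^k,t)-\rho_i(m,g_{-i}^k,t)\ge-2\tau_i\|s_k-t\|.
\]
By uniform continuity of $u_i$, replacing $a^k$ with $a$ changes the left side by an amount tending to zero. The same argument applies to $a'$, so both components of $\Delta(g_{-i}^k)$ have non-negative lower limits.

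Now $\Delta=I_c$ for $J=N\setminus\{i\}$, where $c$ is the pair of utility differences multiplied by the density of $\eta_i(\cdot|t)$. By (F1), there is $\sigma$ with $I_c(\sigma)\ge0$ componentwise. By (F2), there are Borel functions $h_{-i}$ with $\Delta(h_{-i})=I_c(\sigma)$. Thus
\[
\rho_i(m,h_{-i},t)\le\min\{\rho_i(a,h_{-i},t),\rho_i(a',h_{-i},t)\},
\]
which contradicts the strict quasi-concavity in (a).
\eop

\noindent\textbf{Note on sources.} Comparing two growth inequalities, as in Step 1, is a standard device in perturbation analysis, see \cite[Section 4.4]{BS00}. Step 2 is the familiar argument for the single-valued case of Berge's maximum theorem. Treating each marked type as a separate decision maker, as in Step 3, is the agent form of a Bayesian game, which goes back to Harsanyi and Selten, see \cite{Har67}.

\end{document}
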